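\documentclass[12pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathcal R}
\newcommand{\WPS}{\operatorname{WPS}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\ind}{\mathbf 1}
\title{\bfseries A Sign Argument for Weighted Proportional Toll Sharing on Connected Highway Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\citet{shan2026} characterize Weighted Proportional Sharing (WPS) among nonnegative toll allocation rules on a finite connected highway network. Their axioms are separability, zero surcharge weight, sub-highway efficiency and weighted average balanced contributions. We give a shorter proof. In the induction step, a single identity shows that a rule satisfying the axioms cannot pay one segment more than WPS and another less. Efficiency then forces the two rules to agree. The argument needs no auxiliary graph, no partition of the network and no case analysis on the parts. It also gives a stronger uniqueness statement in the same model, since the last two axioms are used only for the network as a whole.
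\end{abstract}

\section{Introduction}

When a trip crosses road segments with different operators, its toll has to be divided among them. Weighted Proportional Sharing (WPS) makes this division route by route. Mileage revenue follows the weighted lengths of the segments, and surcharge revenue follows their surcharges. \citet[Theorem~5.2]{shan2026} derive this rule from two principles. A self-contained part of the network keeps its own revenue. Within such a part, the losses that closures of other segments impose on a given segment balance, per unit of weight, the losses that its own closure imposes on them. This note simplifies the proof of that theorem.

\subsection{Related literature and contribution}

\citet{wu2024} introduce the toll allocation problem on a line. One of their characterizations of equal sharing combines sub-highway efficiency with a fairness axiom. \citet{soto2025} restate that result and use sub-highway efficiency to characterize a compensated rule. \citet{shan2026} allow general networks and two weighted revenue components, and they prove three theorems on WPS. Two of them, a weighted Shapley representation and a characterization by additivity, follow directly from splitting a profile into single routes. The third assumes no additivity. We treat it as their main theorem.

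Balanced contributions, and the inductive method of proving uniqueness from such axioms, go back to \citet{myerson1977,myerson1980}. A version summed over the other players appears in \citet{hart1996}. For the average formulation, Shan and Chu cite \citet{li2026}, which we have not consulted. In the classical setting a player is deleted, so every comparison involves a smaller game. Route cancellation instead corresponds to the nullification of a player, studied by \citet{beal2016}. As is familiar in that setting, the operation may change nothing. Closing an unused segment returns the same profile, to which the induction hypothesis does not apply.

The only earlier proof of the theorem that we know is that of \citet[Appendix~A.5]{shan2026}. It avoids the unchanged profiles by building a graph from the positive-revenue routes and solving a linear system on each of its components. We keep three things from that proof: the check that WPS satisfies the axioms, the subtraction of WPS from a competing rule, and the induction on routes. Our contribution is a new induction step, which does without the decomposition. It shows in addition that the axioms for proper sub-highways are redundant.

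\subsection{Approach and organization}

We apply the balance axiom to the entire network. By induction, each cancellation either erases the difference between the competing rule and WPS or leaves it untouched. The balance equation then makes each segment's difference a nonnegative multiple of one common number. These differences add up to zero, so they all vanish.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:axioms} states the characterization, compares the two proofs and records the other two WPS results for completeness. Section~\ref{sec:conclusion} indicates where each assumption enters. The proofs are in Appendix~\ref{app:proofs} and use no result of \citet{shan2026}.

\section{Network model and allocation rule}\label{sec:model}

The model, the rule and the axioms are those of \citet{shan2026}.

\subsection{Routes and revenues}

The network is a finite connected undirected graph $G=(V,E)$ with $E\ne\varnothing$. Its edges are called segments. A finite family $\R$ of nonempty simple routes is given, and $P_r\subseteq E$ denotes the set of segments on route $r$. Revenue has a mileage component $m$ and a fixed-surcharge component $f$. Segment $e$ has weighted length $w_e^m>0$ and surcharge $w_e^f\ge0$. For $c\in\{m,f\}$, put
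\[
w^c(A)=\sum_{e\in A}w_e^c,\qquad E_c=\{e\in E:w_e^c>0\}.
\]

A profile $P$ holds one record for each route. The record determines revenues $t_r^c(P)\ge0$, subject to
\begin{equation}\label{eq:eligible}
t_r^c(P)>0\quad\Longrightarrow\quad P_r\cap E_c\ne\varnothing .
\end{equation}
On the direct-revenue domain, the record consists of these revenues. On the traffic-flow domain, it consists of class flows $q_r^{(k)}\ge0$, and fixed mileage rates $\gamma_k\ge0$ give
\[
t_r^m=w^m(P_r)\sum_k\gamma_kq_r^{(k)},\qquad t_r^f=w^f(P_r)\sum_kq_r^{(k)}.
\]
Everything below holds on either domain. A route is \emph{active} if its record is nonzero. In particular, a route with positive revenue is active.

The pure profile $P^c$ is obtained from $P$ by switching off the charge other than $c$. For a segment $j$, the profile $P^{-j}$ has zero records on the routes through $j$ and agrees with $P$ on all other routes. Thus either $P^{-j}=P$, or $P^{-j}$ has fewer active routes than $P$.

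\subsection{Weighted proportional sharing}

An allocation rule $\psi$ maps each profile to a vector in $\mathbb R_+^E$. On pure profiles of component $c$ it is written $\psi^c$. Define the revenue of route $r$ per unit of weight by $y_r^c(P)=t_r^c(P)/w^c(P_r)$, with $y_r^c(P)=0$ if $w^c(P_r)=0$. The WPS rule is
\begin{equation}\label{eq:wps}
\WPS_e^c(P)=w_e^c\sum_{r:\,e\in P_r}y_r^c(P),\qquad \WPS=\WPS^m+\WPS^f .
\end{equation}

\section{Axiomatic characterization}\label{sec:axioms}

\subsection{Sub-highway efficiency and average balanced contributions}

Let $P$ be a pure profile of component $c$. A nonempty set $C\subseteq E$ is a \emph{sub-highway} of $P$ if its segments form a connected subgraph of $G$ and it contains every positive-revenue route that it meets. Since $G$ is connected, $E$ is a sub-highway of every pure profile.

\paragraph{Separability.}
The identity $\psi(P)=\psi^m(P^m)+\psi^f(P^f)$ holds at all profiles.

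\paragraph{Zero surcharge weight.}
The rule $\psi^f$ pays nothing outside $E_f$.

\paragraph{Sub-highway efficiency.}
If $C$ is a sub-highway of a pure profile $P$, then
\begin{equation}\label{eq:subeff}
\sum_{e\in C}\psi_e^c(P)=\sum_{r:\,P_r\subseteq C}t_r^c(P).
\end{equation}
The case $C=E$ is called \emph{efficiency}.

\paragraph{Weighted average balanced contributions.}
If $C$ is a sub-highway of a pure profile $P$ and $i\in C\cap E_c$, then
\begin{equation}\label{eq:abc}
\sum_{j\in C\cap E_c}\frac{\psi_i^c(P)-\psi_i^c(P^{-j})}{w_i^c}
=\sum_{j\in C\cap E_c}\frac{\psi_j^c(P)-\psi_j^c(P^{-i})}{w_j^c}.
\end{equation}
Shan and Chu omit $j=i$ from both sums. That term is the same on the two sides, so the axiom is unchanged.

\begin{theorem}[Characterization by average balanced contributions]\label{thm:main}
Consider nonnegative allocation rules on a finite connected network, on either domain of Section~\ref{sec:model}.
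\begin{enumerate}
\item[(a)] WPS satisfies the four axioms above.
\item[(b)] A rule that satisfies separability, zero surcharge weight, and equations \eqref{eq:subeff} and \eqref{eq:abc} for $C=E$ at every pure profile is equal to WPS.
\end{enumerate}
In particular, a rule satisfies the four axioms if and only if it is WPS.
\end{theorem}

The last sentence is Theorem~5.2 of \citet{shan2026}. Part~(b) strengthens its uniqueness assertion.

\subsection{Comparison with the original proof}

For each profile, the original induction step joins segments that are consecutive on a positive-revenue route. It verifies that the components of the resulting graph are sub-highways. It then distinguishes components with no, one or several members of $E_c$. In the last case it shows that every cancellation within the component reduces the profile, and it solves the balance and efficiency equations there. In Appendix~\ref{app:main}, the identity \eqref{eq:sign} and a comparison of signs replace all of these steps.

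For an illustration, take a cycle with consecutive segments $1,2,3,4$ and mileage weights $(2,4,3,3)$. Suppose that only the routes $\{1,2\}$ and $\{3\}$ are active and that both earn mileage revenue. The original argument treats $\{1,2\}$, $\{3\}$ and $\{4\}$ separately. With $\delta$ denoting the difference from WPS, identity \eqref{eq:sign} gives at once $\delta=\frac{\sigma}{3}(2,4,3,0)$ for some number $\sigma$, and efficiency gives $\sigma=0$. The zero payment to segment~4 and the absence of transfers between the two routes are thus conclusions of the argument.

\subsection{The other two descriptions of WPS}

For nonempty $A\subseteq E_c$, let $u_A(S)=\ind\{A\subseteq S\}$, $S\subseteq E_c$, be the unanimity game. The weighted Shapley value $\Sh^{w^c}$ is the linear map that, in $u_A$, pays $w_e^c/w^c(A)$ to each $e\in A$ and zero to all other segments \citep{kalai1987}. The route game $v^c$ assigns to $S\subseteq E_c$ the total component-$c$ revenue of the routes with $P_r\cap E_c\subseteq S$.

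Three further axioms concern pure profiles. \emph{Route additivity} requires $\psi^c$ to be additive when profiles are added route by route. The \emph{inessential segment property} requires a zero payment to any segment on no positive-revenue route. \emph{Proportional treatment} requires, when total revenue is positive, that $\psi_e^c/w_e^c$ be the same for all $e\in E_c$ lying on every positive-revenue route.

\begin{proposition}[Shan and Chu, Theorems 4.2 and 5.1]\label{prop:other}
In the model of Section~\ref{sec:model}, $\WPS=\Sh^{w^m}(v^m)+\Sh^{w^f}(v^f)$. Moreover, a rule is WPS if and only if it satisfies separability, zero surcharge weight, efficiency and the three axioms just stated.
\end{proposition}

Appendix~\ref{app:other} proves these statements by the standard decomposition of \citet{shapley1953}, as Shan and Chu do. We claim no novelty for that argument.

\section{Conclusions}\label{sec:conclusion}

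For nonnegative rules on a connected network that satisfy separability and zero surcharge weight, efficiency and average balance on the whole network determine WPS. They therefore imply their own counterparts on every sub-highway.

\paragraph{Scope of the argument.}
The topology of $G$ serves only to make $E$ a sub-highway. Nonnegativity of the rule is used only at profiles without revenue. Under the full set of axioms it can be dropped, because each single segment is a sub-highway of such a profile and \eqref{eq:subeff} gives it zero. As in \citet{shan2026}, cancelled trips are not reassigned. A closure that diverts traffic could activate new routes, and the induction does not cover that situation.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a component $c$, and write $w$, $t$ and $y$ for $w^c$, $t^c$ and $y^c$.

\paragraph{Existence.}
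Formula \eqref{eq:wps} is nonnegative and separable, and it pays nothing to a segment of weight zero. A route with $y_r(P)>0$ is contained in a sub-highway $C$ or misses it, so
\[
\sum_{e\in C}\WPS_e^c(P)=\sum_r y_r(P)\,w(P_r\cap C)=\sum_{r:\,P_r\subseteq C}t_r(P).
\]
For WPS, the $j$th term on either side of \eqref{eq:abc} equals $\sum_{r:\,i,j\in P_r}y_r(P)$. This proves (a).

\paragraph{Uniqueness.}
Let $\psi$ be as in (b), and put $\delta=\psi^c-\WPS^c$. By separability it suffices to show that $\delta(P)=0$ for every pure profile $P$. The entries of $\delta(P)$ vanish outside $E_c$, and they sum to zero by efficiency. Equation \eqref{eq:abc} is linear in the rule, so $\delta$ satisfies it for $C=E$.

We use induction on the number of active routes. If $P$ has no revenue, both rules pay zero by efficiency and nonnegativity. Otherwise the set $U=\{j\in E_c:P^{-j}\ne P\}$ is nonempty by \eqref{eq:eligible}. For $j\in U$ we have $\delta(P^{-j})=0$ by induction, and for $j\in E_c\setminus U$ we have $\delta(P^{-j})=\delta(P)$. Hence \eqref{eq:abc}, for $\delta$ and $C=E$, reads
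\begin{equation}\label{eq:sign}
|U|\,\frac{\delta_i(P)}{w_i}=\ind\{i\in U\}\sum_{j\in E_c}\frac{\delta_j(P)}{w_j}\qquad(i\in E_c).
\end{equation}
The sum on the right does not depend on $i$, so no two entries of $\delta(P)$ have opposite signs. Since the entries sum to zero, $\delta(P)=0$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:other}}\label{app:other}

By definition, $v^c=\sum_{r:\,t_r^c>0}t_r^c\,u_{P_r\cap E_c}$. Since $w^c(P_r\cap E_c)=w^c(P_r)$, applying $\Sh^{w^c}$ term by term gives \eqref{eq:wps}. If $E_c$ is empty, both allocations are zero.

WPS satisfies the first three axioms by Theorem~\ref{thm:main}(a). It is route additive and pays nothing to inessential segments because $y_r^c$ is linear in $t_r^c$. A segment of $E_c$ on every positive-revenue route receives $\sum_r y_r^c$ per unit of weight, which gives proportional treatment.

Conversely, let $\psi$ satisfy the six axioms and put $\delta=\psi^c-\WPS^c$. By separability and additivity, we need only consider pure profiles with at most one active route. If there is no revenue, every segment is inessential and $\delta=0$. If route $r$ has positive revenue, then proportional treatment, zero surcharge weight and the inessential segment property give $\delta_e=\lambda w_e^c\ind\{e\in P_r\}$ for some $\lambda$. Again no two entries have opposite signs, and efficiency gives $\delta=0$. \hfill$\square$

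\begin{thebibliography}{99}

\bibitem[B\'eal et al.(2016)]{beal2016}
B\'eal, S., Ferri\`eres, S., R\'emila, E., Solal, P. (2016). Axiomatic characterizations under players nullification. \emph{Mathematical Social Sciences} 80, 47--57.

\bibitem[Hart and Mas-Colell(1996)]{hart1996}
Hart, S., Mas-Colell, A. (1996). Bargaining and value. \emph{Econometrica} 64, 357--380.

\bibitem[Kalai and Samet(1987)]{kalai1987}
Kalai, E., Samet, D. (1987). On weighted Shapley values. \emph{International Journal of Game Theory} 16, 205--222.

\bibitem[Li and Shan(2026)]{li2026}
Li and Shan (2026). As cited in Section~5.2 of arXiv:2611.22892 for the average formulation of balanced contributions.

\bibitem[Myerson(1977)]{myerson1977}
Myerson, R.B. (1977). Graphs and cooperation in games. \emph{Mathematics of Operations Research} 2, 225--229.

\bibitem[Myerson(1980)]{myerson1980}
Myerson, R.B. (1980). Conference structures and fair allocation rules. \emph{International Journal of Game Theory} 9, 169--182.

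\bibitem[Shan and Chu(2026)]{shan2026}
Shan, E., Chu, Y. (2026). Weighted proportional toll sharing on general highway networks. arXiv:2611.22892.

\bibitem[Shapley(1953)]{shapley1953}
Shapley, L.S. (1953). A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, Princeton University Press, 307--317.

\bibitem[Soto-Rodr\'iguez et al.(2025)]{soto2025}
Soto-Rodr\'iguez, P., Casas-M\'endez, B., Saavedra-Nieves, A. (2025). Highway toll allocation problem revisited: new methods and characterizations. arXiv:2506.22475.

\bibitem[Wu et al.(2024)]{wu2024}
Wu, H., van den Brink, R., Est\'evez-Fern\'andez, A. (2024). Highway toll allocation. \emph{Transportation Research Part B: Methodological} 180.

\end{thebibliography}
\end{document}
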